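# Limits of Boundary Control of the Strongly Unstable Kuramoto–Sivashinsky Equation Under Small Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small boundary feedback can make the energy of the Kuramoto–Sivashinsky (KS) equation on $(0,1)$, when the destabilizing coefficient $\lambda$ is a large constant and the perturbation is bounded by $\bar f$. Fix any $\bar f>0$. For all large $\lambda$, every causal controller with a well-posed closed loop admits a perturbation under which the time-averaged energy is at least $c\lambda^3/(\log\lambda\,(\log\log\lambda)^2)$. Up to the logarithms, this is the natural energy scale of the uncontrolled equation. The controller may know $\lambda$, measure the full state, and use inputs of any size. The bound persists with up to $c\sqrt\lambda/\log\lambda$ actuated points, and this number is optimal up to a constant for solutions starting at rest. We also consider two subdomains sensed alternately over periods of length $T$. For large $\lambda$ outside a set of finite measure, the threshold $\bar f_*$ for keeping the energy ultimately at most one, from rest, satisfies $\log(1/\bar f_*)\asymp\sqrt\lambda+\lambda^2T$.

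## 1 Introduction

A boundary actuator needs time to influence the interior of an extended system, and an idle sensor adds a further delay. If the system is unstable, perturbations grow during these delays. We quantify the resulting limitation for the perturbed KS equation

$$u_t+uu_x+\lambda u_{xx}+u_{xxxx}=f(x,t),\qquad x\in(0,1), \tag{1}$$

where $\lambda\ge1$ is constant and $|f|\le\bar f$. Performance is measured by the energy $V:=\frac12\int_0^1u^2\,dx$.

When $f\equiv0$, global boundary stabilization for small $\lambda$ goes back to [2]. For larger $\lambda$, local stabilization [3] and linear null controllability [4] hold with one input outside a discrete set of coefficients, and local stabilization holds with two inputs for every coefficient [5]. Intermittent sensing of (1) was introduced in [6]. Belhadjoudja, Maghenem, Witrant, and Prieur [1] treat the perturbed equation with arbitrary unknown $\lambda$. Along closed-loop solutions, they derive ultimate boundedness and input-to-state estimates under intermittent sensing, and an arbitrarily small ultimate bound under full sensing. They also propose to study more than two subdomains.

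The closest limitations we know come from the physics literature. For coupled map lattices, Grigoriev, Cross, and Schuster [7] predicted that the distance between controllers can only grow like the logarithm of the inverse noise level; see also [8, 9]. These works use heuristic estimates and simulations to locate the failure of linear control near its target. They do not bound the energy under general nonlinear controllers, which may exploit the term $uu_x$ and hold the state away from the origin.

Here we prove such a bound. Testing (1) against a fixed bump function yields only a lower bound of order at most $\bar f$. We show instead that, for fixed $\bar f>0$ and $\lambda\to\infty$, the worst-case mean energy is at least $\lambda^{3-o(1)}$ under every well-posed causal boundary controller. For comparison, $\lambda^3$ is the conjectured size of $V$ for the unforced periodic equation with zero mean, for which the ultimate bound $O(\lambda^{10/3})$ is proved in [10]. For solutions starting at rest, we then determine the order of the number of subdomains needed to keep $V$ small. Under a nonresonance condition, we also determine the exponential order of the largest tolerable perturbation under intermittent sensing.

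The main proof combines Maurey's empirical method [11] with an iterated covering of pieces of trajectories, in the spirit of [12]. It ends with a volume count, as do data-rate theorems [13].

Section 2 formulates the problem, and Section 3 contains the key local estimate. The results are in Sections 4 and 5, and Section 6 treats many subdomains. The lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$, and $|\cdot|_\infty$ for the $L^2$, $L^1$, and $L^\infty$ norms over the domain of a function, in space or in space-time. A hat denotes the Fourier transform in $x$, and $*$ denotes convolution in $(x,t)$. Unless stated otherwise, $c,C>0$ are absolute constants that may change between occurrences.

## 2 Sensing and control locations

### 2.1 Control locations

Let $0=Y_0<Y_1<\dots<Y_n=1$, and let $\mathcal F$ be the set of measurable $f$ with $|f|\le\bar f$.

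**Definition 1.** A *causal response on $n$ subdomains* is a map $\mathcal F\ni f\mapsto u^f\in L^2_{\rm loc}([0,\infty);L^2(0,1))$ such that:

- **C1)** $u^f$ solves (1) in the sense of distributions on each $(Y_{i-1},Y_i)\times(0,\infty)$.
- **C2)** If $f=f'$ for $t<s$, then $u^f=u^{f'}$ for $t<s$.

No boundary condition is prescribed. Given an initial state, every causal controller that acts at the points $Y_i$ and has unique global closed-loop solutions defines such a response. It may use $\lambda$, $\bar f$, and the entire past of $u$ and $f$.

In Sections 5 and 6, our controllers use the boundary conditions of [1] on each subdomain:

$$u_x=0\text{ at both ends},\quad u=0\text{ at one end},\quad u=\text{input at the other end}. \tag{2}$$

Solutions under (2) are taken in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^2)$ on each subdomain.

### 2.2 Intermittent sensing

Given $T>0$, let $I_1:=\bigcup_{k\ge0}[2kT,(2k+1)T)$ and $I_2:=[0,\infty)\setminus I_1$. Each subdomain is measured either during $I_1$ or during $I_2$. By convention, $T=0$ means full sensing.

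The scenario of [1] has $n=2$ and $Y_1=Y$, with inputs at $x=0$ and $x=1$. The state is measured on $(0,Y)$ during $I_1$ and on $(Y,1)$ during $I_2$. In this scenario, we call a controller *admissible* if it uses only these measurements and its closed loop from rest is a causal response satisfying (2) and the following property.

- **C3)** If $[s,s+T)$ is a component of $I_2$ and $f=f'$ outside $(0,Y)\times[s,\infty)$, then the corresponding inputs at $x=0$ coincide on $[s,s+T)$.

Property C3 expresses that the subdomains interact only through the controller, so that such a change of $f$ is not seen before time $s+T$.

## 3 General approach

We use $\sqrt\lambda\,x$, $\lambda^2t$, $\lambda^{-3/2}u$, and $\lambda^{-7/2}f$ as new variables, without changing their names. Then (1) becomes

$$\mathcal Lu+\tfrac12(u^2)_x=f,\qquad \mathcal L:=\partial_t+\partial_x^2+\partial_x^4, \tag{3}$$

on $(0,\sqrt\lambda)$, and

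$$|f|\le\varepsilon:=\lambda^{-7/2}\bar f,\qquad V=\tfrac12\lambda^{5/2}\|u(t)\|^2. \tag{4}$$

The wavenumber $k$ has growth rate $\sigma(k):=k^2-k^4\le1/4$. Theorems are stated in the original variables, while lemmas and proofs use the scaled ones.

We will apply a tiny kick with about $R$ parameters in a space-time box of size about $R$. The solutions that keep a small energy in the box form a set of much lower dimension, so almost no kick produces one of them. The first lemma shields the middle of the box from the actuators.

**Lemma 1.** *There is $C_0>0$ with the following property. Let $R\ge1$ and $\rho\ge2$. Let $a,d\in L^2((x_0-\rho,x_0+\rho)\times(-1,R))$ vanish for $t<0$ and satisfy $\|a\|^2\le R$ and $\mathcal Ld+(ad)_x=0$. Then*

$$\|d\|_{L^2(\{|x-x_0|<1\})}\le e^{C_0R-\rho}\|d\|.$$

Set $M:=4(C_0+2)$ and $B:=(-MR,MR)\times(0,R)$, with $R$ large. Let $m(k):=\sigma(k)-1/8$, and define the Lyapunov–Perron kernel $K$ by

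$$\hat K(k,t):=\begin{cases}e^{m(k)t}\,\mathbf 1_{(0,2R)}(t)&\text{if }m(k)\le0,\\-e^{m(k)t}\,\mathbf 1_{(-2R,0)}(t)&\text{if }m(k)>0.\end{cases}$$

We have $|\hat K|\le1$ and $\int|\hat K|\,dt\le\min\{2R,1/|m|\}$. Since the real zeros of $m$ are simple, Plancherel's identity and Young's inequality give

$$\|K\|^2+\|K_x\|^2\le C\log R,\qquad \|K*\partial_x^jh\|\le CR\|h\|\quad(0\le j\le3). \tag{5}$$

**Lemma 2.** *For large $R$ and $1/R\le\delta\le1$, the set*

$$\mathcal K:=\{K_x*h:\ h=0\text{ outside }B,\ \|h\|_1\le1\}$$

*can be covered by $\exp(C\delta^{-2}\log^2R)$ balls of radius $\delta$ in $L^2(\mathbb R^2)$.*

To define the kicks, let $k_1,\dots,k_N$ be the points of $(2\pi/R)\mathbb Z\cap[0.5,0.8]$. For large $R$, we have $R/25\le N\le R$. Fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. For $\xi\in\mathbb R^N$, set

$$\psi^\xi(x):=\varphi(x/R)\sum_{j=1}^N\xi_j\cos(k_jx),\qquad g^\xi(x,t):=\nu R^2\,\mathbf 1_{(0,R^{-2})}(t)\,\psi^\xi(x),$$

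where $\nu:=R^{-3}e^{-R/20}$. Then $|g^\xi|\le e^{-R/20}$ for $\xi\in[-1,1]^N$.

**Proposition 1.** *There exist $\eta\in(0,1)$ and $R_0$ such that the following holds for $R\ge R_0$ and $E:=\eta R/\log^2R$. Let $G\subset[-1,1]^N$. For each $\xi\in G$, let $u^\xi\in L^2((-MR,MR)\times(-1,R))$ solve (3) with $f=g^\xi$. Suppose that these solutions coincide for $t<0$ and that $\iint_B(u^\xi)^2\le E$. Then $G$ lies in a Borel set of probability at most $e^{-R^2/1000}$ for the uniform law on $[-1,1]^N$.*

*Proof.* Step 1 represents the difference of two solutions. Step 2 recovers the difference of the kicks from it. Step 3 covers the set of solutions, and Step 4 compares volumes. We take $R_0$ large in terms of $\eta$, so that $1\le E\le R$. The constants $C$ do not depend on $\eta$.

*Step 1:* Let $\xi,\xi'\in G$, and set

$$\zeta:=\xi-\xi',\qquad d:=u^\xi-u^{\xi'},\qquad a:=\tfrac12(u^\xi+u^{\xi'})\mathbf 1_B.$$

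Then $\mathcal Ld+(ad)_x=g^\zeta$, with $\|a\|\le\sqrt E$ and $\|d\|\le2\sqrt E$. The kick vanishes for $|x|\ge R$. Lemma 1, with $x_0=\pm MR/2$ and $\rho=MR/4$, shows that $d$ has norm at most $e^{-R}$ on each strip $|x\mp MR/2|<1$.

Choose smooth cutoffs $\chi(x),\theta(t)\in[0,1]$ whose derivatives are bounded independently of $R$. We require $\chi=1$ for $|x|\le MR/2$ and $\chi=0$ for $|x|\ge MR/2+1$. We also require $\theta=1$ for $t\le R-1$ and $\theta=0$ for $t\ge R-1/2$. Define

$$U^\xi:=\chi\theta e^{-t/8}u^\xi\mathbf 1_B,\qquad D:=U^\xi-U^{\xi'}.$$

Leibniz's rule gives

$$\mathcal L(\chi d)+(a\chi d)_x=\chi\,[\mathcal Ld+(ad)_x]+\chi'ad+\sum_{j=0}^3\partial_x^j(c_jd), \tag{6}$$

where each $c_j$ is a fixed linear combination of $\chi',\dots,\chi''''$. Therefore,

$$(\mathcal L+\tfrac18)D=e^{-t/8}g^\zeta-(aD)_x+r,$$

$$r:=\theta e^{-t/8}\Big(\chi'ad+\sum_{j=0}^3\partial_x^j(c_jd)\Big)+\theta'\chi e^{-t/8}d.$$

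For each $k$, the Fourier transform of this equation is a scalar differential equation whose solution is compactly supported in $[0,R)$. We integrate it forward if $m(k)\le0$ and backward if $m(k)>0$. This yields

$$D=F-K_x*(aD)+K*r\quad\text{on }\mathbb R\times(-1,R), \tag{7}$$

where $F:=K*(e^{-t/8}g^\zeta)$. By (5) and the bound on the two strips,

$$\|K*r\|\le CRe^{-R}+CR^{3/2}e^{-R/8}\le\omega:=e^{-R/9}.$$

*Step 2:* Orthogonality of the cosines on $[-R/2,R/2]$ gives $\|\psi^\zeta\|\ge|\zeta|$. Moreover, $m>0$ for $0.4\le|k|\le0.9$, and $\hat\varphi$ decays faster than any power. Hence the part of $\psi^\zeta$ with frequencies in $\{m\le0\}$ has norm at most $R^{-2}\|\psi^\zeta\|$.

We have $|\hat F|\le\nu|\hat\psi^\zeta|$ everywhere. If $m(k)>0$, then $\hat F(k,t)=0$ for $t>R^{-2}$, while $|\hat F(k,t)|\ge e^{-3/8}\nu|\hat\psi^\zeta(k)|$ for $-1<t<0$. Consequently,

$$\|F\|_{L^2(\mathbb R\times(-1,0))}\ge\tfrac12\nu\|\psi^\zeta\|,\qquad \|F\|_{L^2(B)}\le\tfrac2R\,\nu\|\psi^\zeta\|.$$

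Also, $\|K_x*(aD)\|\le\|K_x\|\sqrt E\,\|D\|\le\sqrt R\,\|D\|$. Since $D=0$ for $t<0$, identity (7) at negative times gives

$$\tfrac12\nu|\zeta|\le\tfrac12\nu\|\psi^\zeta\|\le\sqrt R\,\|D\|+\omega. \tag{8}$$

Inserting (8) into the upper bound for $F$, and using (7) on $B$, we find

$$\|D+K_x*(aD)\|_{L^2(B)}\le\tfrac1{16}\|D\|+2\omega. \tag{9}$$

*Step 3:* Let $\mathcal U:=\{U^\xi:\xi\in G\}\subset L^2(B)$. Consider a subset of $\mathcal U$ of diameter at most $\rho$, where $\rho\ge32\omega$, and fix an element $U^{\xi'}$ of it. For every other element, $\|aD\|_1\le\sqrt E\rho$. By (9), $D$ lies within $\rho/8$ of the set $\sqrt E\rho\,\mathcal K$, restricted to $B$.

Apply Lemma 2 with $\delta:=1/(8\sqrt E)$. The subset is covered by $J$ balls of radius $\rho/4$, where

$$\log J\le CE\log^2R=C\eta R.$$

It therefore splits into at most $J$ sets of diameter at most $\rho/2$. The diameter of $\mathcal U$ is at most $2\sqrt R$. After at most $R$ such halvings, $\mathcal U$ is covered by at most $e^{C\eta R^2}$ sets of diameter at most $32\omega$.

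*Step 4:* By (8), the parameters belonging to one of these sets satisfy

$$|\xi-\xi'|\le66R^{7/2}e^{R/20-R/9}\le e^{-R/20}.$$

They lie in a cube of probability at most $e^{-NR/20}\le e^{-R^2/500}$. Choosing $\eta$ so that $C\eta\le1/1000$ completes the proof. ∎

## 4 Result under arbitrary sensing

Set

$$\Lambda:=\max\{2,\ \log(\lambda^{7/2}/\bar f)\}.$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $n\Lambda\le c\sqrt\lambda$, and consider any causal response of (1) on $n$ subdomains.*

- *There exists $f\in\mathcal F$ such that*

$$\liminf_{t\to\infty}\frac1t\int_0^tV(s)\,ds\ \ge\ \frac{c\,\lambda^3}{\Lambda\log^2\Lambda}. \tag{10}$$

- *There is a random perturbation in $\mathcal F$, whose law depends only on $(\lambda,\bar f)$, for which (10) holds almost surely, provided the response depends measurably on it.*

*Proof.* Let $R:=\max\{R_0,100,20\Lambda\}$. Then $e^{-R/20}\le\varepsilon$, $R\le C\Lambda$, and $e^{-R^2/1000}\le1/2$.

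Place $\lfloor\sqrt\lambda/(2MR)\rfloor$ disjoint open cells of length $2MR$ in $(0,\sqrt\lambda)$. Call a cell *free* if it contains no junction. If $c$ is small, the number of free cells is at least

$$\frac{\sqrt\lambda}{2MR}-n\ge\frac{\sqrt\lambda}{4MR}.$$

Given $\xi^1,\xi^2,\ldots\in[-1,1]^N$, let $f$ be the sum over $l\ge1$ of the translates of $g^{\xi^l}$ to time $lR$ and to the center of every cell. Their supports are disjoint, so $|f|\le\varepsilon$. By C2, the solution on the window $(lR,(l+1)R)$ depends only on $\xi^1,\dots,\xi^l$, and the solution before this window does not depend on $\xi^l$.

Let $Z_l$ be the fraction of free cells in which $\iint u^2\le E$ over this window. Fix $\xi^1,\dots,\xi^{l-1}$. By Proposition 1, each free cell is counted in $Z_l$ only when $\xi^l$ belongs to a Borel set of probability at most $1/2$. Averaging the indicators of these sets, we find $\xi^l$ with $Z_l\le1/2$. Choosing the parameters successively in this way gives

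$$\liminf_{t\to\infty}\frac1t\int_0^t\|u(s)\|^2ds\ge\frac{\sqrt\lambda}{8MR}\cdot\frac ER=\frac{\eta\sqrt\lambda}{8MR\log^2R}. \tag{11}$$

By (4), this implies (10).

For the second claim, take the $\xi^l$ independent and uniform. Then $\mathbb E[Z_l\mid\xi^1,\dots,\xi^{l-1}]\le1/2$. The strong law for bounded martingale differences gives $\limsup_{l\to\infty}(Z_1+\dots+Z_l)/l\le1/2$ almost surely, and (11) follows again. ∎

**Remark 1.** Under the hypothesis of Theorem 1, no well-posed design has an ultimate bound, or an asymptotic gain at $\bar f$, below the right-hand side of (10). In particular, practical attractivity of the origin is unattainable in this range, even under full sensing.

The practical attractivity in [1, Theorem 3] is derived along solutions whose existence is not established there; the difficulty is mentioned in [1, Remark 1]. Our construction needs no uniqueness. It only needs each solution to continue over one more window for each kick. Hence, when that controller is tuned for an ultimate bound below (10), existence or continuation of solutions must fail for some $f\in\mathcal F$.

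## 5 Results under intermittent sensing

The reflection $(x,u,f)\mapsto(-x,-u,-f)$ preserves (3). Each subdomain in (2) therefore reduces to

$$\mathcal Lw+ww_x=f\ \text{ on }(0,L),\qquad w(0)=h,\quad w_x(0)=w(L)=w_x(L)=0. \tag{12}$$

Let $A:=-\partial_x^4-\partial_x^2$ with domain $H^4\cap H_0^2(0,L)$. This self-adjoint operator has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$.

**Lemma 3.** *Let $L\ge1$.*

*(i) We have $\mu_1\le1/4$, and $\mu_j\ge1/4-Cj^2/L^2$ for $j\le L$. An interval of length $r$ contains at most $C(1+L\sqrt r)$ eigenvalues, counted with multiplicity.*

*(ii) Every $v=\sum v_j\phi_j\in H_0^2$ satisfies*

$$\|v''\|^2\le\sum(1-2\mu_j)v_j^2,\quad |v|_\infty\le\|v\|^{3/4}\|v''\|^{1/4},\quad |v'|_\infty\le\|v\|^{1/4}\|v''\|^{3/4}.$$

*(iii) For $t>0$, we have $\|e^{tA}\partial_xg\|\le t^{-3/8}e^{t/2}\|g\|_1$.*

### 5.1 Very small perturbations

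The linearization of (12) loses controllability at certain lengths [4]. The next assumption keeps an exponentially small distance from them.

**Assumption 1.** Each length $L=L_i:=\sqrt\lambda\,(Y_i-Y_{i-1})$ satisfies

$$L\ge1,\qquad \operatorname{dist}\big(L^2/(2\pi^2),\mathbb Z\big)\ge e^{-L}. \tag{13}$$

For fixed junctions, the excluded values of $\lambda$ form a set of finite Lebesgue measure. The following lemma uses the moment method, as in [4], while tracking the dependence on $L$.

**Lemma 4.** *Let $L$ satisfy (13). There exist $\tau\ge2$, $\Gamma\in[4\sqrt L,e^{CL}]$, and a linear map $\mathcal H:L^2(0,L)\to C_c^\infty(0,\tau)$ with the following property. If $\|w_0\|\le1/\Gamma$ and $|f|\le\varepsilon\le1/\Gamma$, then (12), with initial state $w_0$ and input $h=\mathcal Hw_0$, has a unique solution on $[0,\tau]$, and*

$$\max_{[0,\tau]}\|w(t)\|\le\Gamma(\|w_0\|+\varepsilon),\qquad \|w(\tau)\|\le e^{-\tau}\|w_0\|+\Gamma\varepsilon.$$

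**Algorithm 1.** On each subdomain, repeat the following rules.

- **R1)** Keep $h=0$ until the state is measured.
- **R2)** Read the current state $w_0$, and apply $\mathcal Hw_0$ for the next $\tau$ units of time.

This controller uses $\lambda$ but not $\bar f$.

**Theorem 2.** *Consider (1)–(2), starting at rest, under Assumption 1 and the sensing of Section 2.2 with $T\ge0$. There is an absolute constant $C_1$ with the following property. Set*

$$\Theta:=\exp\Big(C_1\max_iL_i+\tfrac14\lambda^2T\Big).$$

*If $\Theta\bar f\le\lambda^{7/2}$, then for each $f\in\mathcal F$ the closed loop under Algorithm 1 has a unique global solution, and*

$$V(t)\le\lambda^{-4}\Theta^2\bar f^2\qquad\forall t\ge0.$$

*Proof.* Let $S:=\lambda^2T$, and choose $C_1$ so that $\Theta\ge8\Gamma^2e^{S/4}$ on every subdomain. By hypothesis, $\Theta\varepsilon\le1$.

Waiting periods last at most $S$. During them, the nonlinear term does not contribute to the energy identity, and

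$$\tfrac12\tfrac{d}{dt}\|w\|^2\le\tfrac14\|w\|^2+\sqrt L\,\varepsilon\|w\|.$$

Suppose that $\|w\|\le4\Gamma\varepsilon$ at the start of a waiting period. This holds at $t=0$, where the period may be empty. Then $\|w\|\le5\Gamma e^{S/4}\varepsilon$ until the period ends. By Lemma 4 and induction, after $j$ consecutive applications of R2,

$$\|w\|\le5\Gamma e^{S/4-j\tau}\varepsilon+2\Gamma\varepsilon\le1/\Gamma. \tag{14}$$

During these applications, $\|w\|\le\Theta\varepsilon$.

A waiting period ends at the start of a sensing interval. The next one can thus begin only when $j\ge1$ and $j\tau\ge S$. At that time, (14) gives $\|w\|\le(5e^{-3\tau/4}+2)\Gamma\varepsilon\le4\Gamma\varepsilon$, and the argument repeats. Hence $\|w(t)\|\le\Theta\varepsilon$ for all $t$. Summing over the $n\le\sqrt\lambda$ subdomains and using (4) proves the claim. ∎

### 5.2 The largest tolerable perturbation

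Consider the two-subdomain scenario of Section 2.2. Call $\bar f$ *tolerable* if some admissible controller achieves $\limsup_{t\to\infty}V(t)\le1$, from rest, for all $f\in\mathcal F$. Let $\bar f_*$ be the supremum of the tolerable values.

**Theorem 3.** *Fix $Y\in(0,1)$. There exist $c,C,\lambda_0>0$, depending only on $Y$, such that the following holds for $\lambda\ge\lambda_0$ and $T\ge0$.*

- *We have*

$$\log\frac1{\bar f_*}\ge\max\Big\{c\sqrt\lambda,\ \Big(1-\frac C\lambda\Big)\frac{\lambda^2T}4-C\log\lambda\Big\}. \tag{15}$$

- *Under Assumption 1, we also have*

$$\log\frac1{\bar f_*}\le\frac{\lambda^2T}4+C\sqrt\lambda. \tag{16}$$

*Proof.* Step 1 collects the consequences of Theorems 1 and 2. Step 2 uses an invariant cone, as in the theory of inertial manifolds [14], to separate two solutions while they are not measured. Step 3 builds the perturbation.

*Step 1:* Algorithm 1 is admissible, since each input depends only on past samples from its own subdomain. Theorem 2 with $\bar f=1/\Theta$ gives (16).

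If $\bar f\ge e^{-c\sqrt\lambda}$, with $c$ small and $\lambda$ large, Theorem 1 applies with $n=2$. Its lower bound is at least $c\lambda^{5/2}/\log^2\lambda>1$. This gives the first term in (15). For the second term, we may assume $S:=\lambda^2T\ge1$, since otherwise it is negative.

*Step 2:* Let $L:=Y\sqrt\lambda$. By Lemma 3(i), there is an absolute integer $j_0$ with $\mu_1-\mu_{j_0+1}\ge L^{-2}$. Some $j\le j_0$ therefore has $\mu_j-\mu_{j+1}\ge1/(j_0L^2)$. For $\gamma:=(\mu_j+\mu_{j+1})/2$ and large $L$, it follows that

$$\gamma\ge\tfrac14-CL^{-2}>0,\qquad |\mu_i-\gamma|\ge cL^{-2}(2-2\mu_i)\quad\forall i. \tag{17}$$

Lemma 3(ii) also gives $|\phi_1|_\infty\le1$.

Let $w^\pm$ solve (12) on $[0,S]$, with the same initial state and the same input, and with $f=\pm\varepsilon\phi_1\mathbf 1_{(0,1)}(t)$. We claim that, for a small absolute $c_1>0$,

$$\varepsilon e^{\gamma(S-1)}\ge1\quad\Longrightarrow\quad\max_\pm\max_{[0,S]}\|w^\pm(t)\|>c_1L^{-2}. \tag{18}$$

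Suppose that the conclusion fails, and let $d:=w^+-w^-$ and $a:=(w^++w^-)/2$. Then $d\in L^2(0,S;H_0^2)$, $d_t\in L^2(0,S;H^{-2})$, and

$$d_t=Ad-(ad)_x+2\varepsilon\phi_1\mathbf 1_{(0,1)},\qquad d|_{t=0}=0.$$

Duhamel's formula and Lemma 3(iii) give $\max_{[0,1]}\|d\|\le C\varepsilon$, and then

$$\Big\|d|_{t=1}-2\varepsilon\frac{e^{\mu_1}-1}{\mu_1}\phi_1\Big\|\le Cc_1\varepsilon\le\frac\varepsilon2.$$

Write $d=\sum d_i\phi_i$, and set

$$\tilde d:=\sum_{i\le j}d_i\phi_i-\sum_{i>j}d_i\phi_i,\qquad \Psi:=\langle d,\tilde d\rangle.$$

The preceding estimate gives $\Psi(1)\ge\varepsilon^2$. For almost every $t>1$,

$$\tfrac12\dot\Psi=\gamma\Psi+\sum_i|\mu_i-\gamma|\,d_i^2+\int_0^La\,d\,\tilde d_x\,dx.$$

Since $\|\tilde d\|=\|d\|$, Lemma 3(ii) bounds the last integral in absolute value by

$$\|a(t)\|\big(\|\tilde d\|^2+\|\tilde d_{xx}\|^2\big)\le c_1L^{-2}\sum_i(2-2\mu_i)d_i^2.$$

By (17), $\dot\Psi\ge2\gamma\Psi$. Thus $\|d|_{t=S}\|^2\ge\Psi(S)\ge\varepsilon^2e^{2\gamma(S-1)}\ge1$. This contradicts $\|d\|\le2c_1L^{-2}$ and proves (18).

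*Step 3:* Suppose that $\varepsilon e^{\gamma(S-1)}\ge1$, and consider any admissible controller. On each component of $I_2$ in turn, try the two perturbations of Step 2 on the left subdomain. By C2 and C3, the two solutions share their initial state and their input on that component. Keep a sign for which the conclusion of (18) holds.

By (4), the resulting $f$ gives $\limsup V\ge\frac12c_1^2\lambda^{5/2}L^{-4}\ge c\sqrt\lambda>1$. Hence $\bar f_*\le\lambda^{7/2}e^{-\gamma(S-1)}$, and (17) yields the second term in (15). ∎

**Remark 2.** Under Assumption 1 and for large $\lambda$, Theorem 3 gives $\log(1/\bar f_*)\asymp\sqrt\lambda+\lambda^2T$. Intermittency leaves this order unchanged exactly when $T=O(\lambda^{-3/2})$. If $\lambda\to\infty$ and $\lambda^{3/2}T\to\infty$, the leading constant is also determined: $\log(1/\bar f_*)\sim\lambda^2T/4$.

## 6 Example: many subdomains

We now fix the perturbation level and let the number of subdomains grow. This gives, for (1), a rigorous form of the logarithmic spacing predicted in [7].

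**Corollary 1.** *There are absolute constants $c,C>0$ such that, for each $\bar f>0$ and all sufficiently large $\lambda$, the following holds.*

- *If $n\le c\sqrt\lambda/\log\lambda$, every causal response on $n$ subdomains admits $f\in\mathcal F$ with*

$$\liminf_{t\to\infty}\frac1t\int_0^tV(s)\,ds\ge\frac{c\,\lambda^3}{\log\lambda\,(\log\log\lambda)^2}.$$

- *There is a partition with $n\le C\sqrt\lambda/\log\lambda$ for which Algorithm 1, under (2), full sensing, and zero initial state, gives $V(t)\le\bar f^2/\lambda^2$ for all $t\ge0$ and all $f\in\mathcal F$.*

*Proof.* The first claim is Theorem 1, since $\Lambda\le4\log\lambda$ for large $\lambda$.

For the second, choose $\ell$ between $\log\lambda/(4C_1)$ and $\log\lambda/(2C_1)$ such that $\sqrt\lambda/(2\ell)$ is an integer. Use the scaled lengths $\ell+s$ and $\ell-s$ alternately, with $s\in(0,1)$. The values of $s$ for which (13) fails have measure $O(e^{-\ell})$, so Assumption 1 holds for some $s$. Then $\Theta\le\lambda$, and Theorem 2 applies. ∎

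## 7 Conclusion

For large constant $\lambda$, even very small perturbations force a large energy under every well-posed causal boundary controller. The table summarizes when $\limsup V\le1$ can be guaranteed from rest. The positive entries of the first two rows require Assumption 1.

| Setting | Achievable | Not achievable |
|---|---|---|
| Two subdomains, full sensing | $\bar f\le e^{-C\sqrt\lambda}$ | $\bar f\ge e^{-c\sqrt\lambda}$ |
| Two subdomains, intermittent sensing | $\bar f\le e^{-C\sqrt\lambda-\lambda^2T/4}$ | $\bar f\ge e^{-c(\sqrt\lambda+\lambda^2T)}$ |
| Fixed $\bar f$, full sensing | some $n\le C\sqrt\lambda/\log\lambda$ | every $n\le c\sqrt\lambda/\log\lambda$ |

We have not proved an upper bound matching (10), and we do not know whether its logarithmic factors can be removed. Our constants are not optimized, so the results do not address moderate values of $\lambda$, such as the one simulated in [1]. The positive results assume a known coefficient and a zero initial state. Whether the same thresholds can be reached adaptively from arbitrary initial states is left open.

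## Appendix

### Proof of Lemma 1

Take $x_0=0$. Let $H(x,t):=\frac1{2\pi}\int e^{ikx+\sigma(k)t}dk$ for $t>0$, and $H:=0$ for $t<0$. For $|b|\ge1$, we have $\operatorname{Re}\sigma(k+ib)\le-k^4/2+25b^4$. Shifting the contour by $b=(1+t^{-1/4})\operatorname{sign}x$ gives

$$|\partial_x^jH(x,t)|\le Ct^{-(j+1)/4}\exp\big(Ct-|x|-|x|t^{-1/4}\big),\qquad 0\le j\le3.$$

For a large absolute $\alpha$, the function $e^{|x|-\alpha t}\partial_x^jH$ is therefore in $L^1(\mathbb R^2)$ for $j\le3$, and in $L^2(\mathbb R^2)$ for $j\le1$.

Let $\chi\in C_c^\infty(-\rho,\rho)$ equal one for $|x|\le\rho-1$, with derivatives bounded independently of $\rho$. Identity (6) and the Fourier transform in $x$ give, for $t<R$,

$$\chi d=-H_x*(a\chi d)+H*(\chi'ad)+\sum_{j=0}^3\partial_x^jH*(c_jd).$$

Set $z:=e^{-|x|-\alpha t}\chi d$ and $y(s):=\|z\|_{L^2(\{t<s\})}$. The functions $\chi'$ and $c_j$ vanish for $|x|<\rho-1$. By Young's inequality,

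$$y(s)\le C_2\|az\|_{L^1(\{t<s\})}+\beta,\qquad \beta:=C\sqrt R\,e^{-\rho}\|d\|,$$

with $C_2$ absolute.

Choose $0=s_0<\dots<s_p=R$, with $p\le4C_2^2R+1$, such that $a$ has norm at most $1/(2C_2)$ on each strip $s_{i-1}<t<s_i$. The Cauchy–Schwarz inequality on each strip gives

$$y(s_i)\le\tfrac12\sum_{l=1}^iy(s_l)+\beta.$$

By induction, $y(s_i)\le2^i\beta$. The norm of $d$ on $\{|x|<1\}$ is thus at most $e^{1+\alpha R}2^p\beta\le e^{C_0R-\rho}\|d\|$. ∎

### Proof of Lemma 2

We use Maurey's argument [11]. Given $h$, draw $z\in B$ with subprobability density $|h|$, and set $X:=\operatorname{sign}h(z)\,K_x(\cdot-z)$. With the remaining probability, set $X:=0$. Then $\mathbb EX=K_x*h$.

The mean of $p$ independent copies of $X$ has expected squared error at most $\|K_x\|^2/p$. Take $p:=\lceil4\|K_x\|^2/\delta^2\rceil\le C\delta^{-2}\log R$. Some realization of this mean then lies within $\delta/2$ of $K_x*h$.

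It remains to discretize the translations. For each $k$, the function $\hat K(k,\cdot)$ has total variation at most $2$. Splitting the frequencies at $|k|=\kappa\ge2$, we obtain, for $|z|\le1$,

$$\|K_x(\cdot-z)-K_x\|^2\le C\big(\kappa^{-1}+R\kappa^5|z|\big).$$

Take $\kappa=R^3$. Rounding each drawn point to a grid of mesh $R^{-19}$ changes the mean by at most $CR^{-3/2}\le\delta/2$. There are at most $(CR^{40})^p$ rounded means, which proves the lemma. ∎

### Proof of Lemma 3

(i) On $H^2\cap H_0^1$, the form $\|v'\|^2-\|v''\|^2$ has eigenvalues $\sigma(\pi l/L)$, $l\ge1$. Denote them in decreasing order by $\tilde\mu_j$. The subspace $H_0^2$ has codimension two, so the min–max principle gives $\tilde\mu_{j+2}\le\mu_j\le\tilde\mu_j$.

Since $\sigma(k)=1/4-(k^2-1/2)^2$, the bounds on $\mu_j$ follow by taking the first $j+2$ values of $\pi l/L$ above $1/\sqrt2$. The critical points of $\sigma$ are nondegenerate. Hence the preimage in $(0,\infty)$ of an interval of length $r$ consists of at most two intervals of total length at most $C\sqrt r$. This gives the counting bound.

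(ii) We have $\|v'\|^2\le\|v\|\|v''\|$, so

$$-\sum\mu_jv_j^2=\|v''\|^2-\|v'\|^2\ge\tfrac12\|v''\|^2-\tfrac12\|v\|^2.$$

The other two bounds follow by applying $|g|_\infty^2\le\|g\|\|g'\|$, valid on $H_0^1$, to $v$ and $v'$.

(iii) For $v=e^{tA}\phi$, parts (i) and (ii) give $\|v\|\le e^{t/4}\|\phi\|$ and $\|v''\|^2\le t^{-1}e^t\|\phi\|^2$. Thus $|v'|_\infty\le t^{-3/8}e^{t/2}\|\phi\|$, and the claim follows by duality. ∎

### Proof of Lemma 4

*Step 1:* We first prove that, for $\mu\in[-2,1/4]$ and $\phi$ in the domain of $A$,

$$\|\phi\|\le e^{CL}\big(\|(A-\mu)\phi\|+|\phi'''(0)|\big). \tag{19}$$

Let $\psi$ solve $\psi''''+\psi''+\mu\psi=0$ with $(\psi,\psi',\psi'',\psi''')(0)=(0,0,1,0)$. By Gronwall's inequality, $|\psi|_\infty\le e^{CL}$, and the $C^1$ norm of $\phi-\phi''(0)\psi$ is bounded by the right-hand side of (19). Since $\phi(L)=\phi'(L)=0$, it suffices to show that

$$\Delta:=|\psi(L)|+|\psi'(L)|\ge e^{-CL}.$$

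We may assume $\Delta\le1/8$.

If $\mu\ge0$, let $p,q\ge0$ satisfy $p^2+q^2=1/2$ and $p^2-q^2=\sqrt\mu$. Then $\psi(x)=\sin(px)\sin(qx)/(2pq)$, understood as a limit when $q=0$. With $P:=\sin(pL)/p$ and $Q:=\sin(qL)/q$,

$$2\psi(L)=PQ,\qquad 2\psi'(L)=Q\cos(pL)+P\cos(qL).$$

One of $|P|,|Q|$ is at most $\sqrt{2\Delta}\le1/2$, and the corresponding cosine has modulus at least $1/2$. The second identity then shows that both are at most $C\sqrt\Delta$. Hence $pL/\pi$ and $qL/\pi$ lie within $C\sqrt\Delta$ of integers. The sum of their squares, which is $L^2/(2\pi^2)$, lies within $CL\sqrt\Delta$ of an integer.

If $\mu<0$, let $\kappa\in(0,1]$ satisfy $\kappa^4+\kappa^2=-\mu$, and set $b:=\sqrt{1+\kappa^2}$. Then $\psi(x)=(\cosh\kappa x-\cos bx)/(\kappa^2+b^2)$, so

$$(\cosh\kappa L-1)+(1-\cos bL)\le3\Delta.$$

Thus $\kappa L\le C\sqrt\Delta$, and $bL$ lies within $C\sqrt\Delta$ of $2\pi\mathbb Z$. Since $L^2=(bL)^2-(\kappa L)^2$, the number $L^2/(2\pi^2)$ again lies within $CL\sqrt\Delta$ of an integer.

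In both cases, (13) gives $e^{-L}\le CL\sqrt\Delta$, which proves (19).

*Step 2:* Let $\mu_1,\dots,\mu_J$ be the eigenvalues in $[-2,1/4]$, so that $J\le CL$. Applying (19) to $\phi_j$ gives $|\phi_j'''(0)|\ge e^{-CL}$. Applying it to a unit combination of $\phi_i$ and $\phi_j$ whose third derivative vanishes at $0$ gives $|\mu_i-\mu_j|\ge e^{-CL}$ for $i\ne j$.

By Lemma 3(i), the $l$-th nearest of these eigenvalues to $\mu_j$ is at distance at least $(l/(C_3L))^2$ once $l$ exceeds an absolute constant. Here $C_3$ is absolute, and we may assume $C_3L\ge J$. Since $J!/(C_3L)^J\ge e^{-C_3L}$, we obtain

$$\prod_{i\le J,\ i\ne j}|\mu_i-\mu_j|\ge e^{-CL}. \tag{20}$$

*Step 3:* Let $y$ solve $\mathcal Ly=0$ with the boundary conditions of (12) and initial state $w_0$. Its coefficients satisfy $\dot y_j=\mu_jy_j-\phi_j'''(0)h$.

Fix a nonnegative $\beta\in C_c^\infty(0,1)$ of integral one, and take $h(t):=\sum_{l=0}^{J-1}h_l\,\beta(t-l)$. The conditions $y_j(J)=0$, $j\le J$, read

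$$\sum_{l=0}^{J-1}h_l\,(e^{-\mu_j})^l=\frac{\langle w_0,\phi_j\rangle}{\phi_j'''(0)\int_0^1e^{-\mu_jt}\beta(t)\,dt}.$$

Lagrange interpolation at the nodes $e^{-\mu_j}\in[e^{-1/4},e^2]$ solves this system. By Step 2, $\sum|h_l|\le e^{CL}\|w_0\|$. This defines $\mathcal H$; if $J=0$, we take $\mathcal H=0$.

Subtract $h(t)\chi_0(x)$ from $y$, where $\chi_0$ is a fixed smooth cutoff equal to one near $0$ and supported in $[0,1)$. Duhamel's formula gives $\|y(t)\|\le e^{CL}\|w_0\|$ on $[0,J]$. Afterwards, $\|y(t)\|\le e^{CL-2(t-J)}\|w_0\|$. Taking $\tau$ to be a sufficiently large absolute multiple of $L$, we get $\tau\ge\max\{2,J\}$ and

$$\|y(\tau)\|\le\tfrac12e^{-\tau}\|w_0\|.$$

*Step 4:* The nonlinear solution satisfies

$$w(t)=y(t)+\int_0^te^{(t-s)A}\big(f-\tfrac12(w^2)_x\big)\,ds.$$

By Lemma 3(iii) and the contraction principle, this equation has a unique continuous $L^2$ solution, which continues as long as its norm is bounded. It is also in $L^2(H^2)$, since $(w^2)_x$ is bounded in $H^{-2}$.

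Let $X(t):=\max_{[0,t]}\|w\|$. For some $\Gamma_0=e^{CL}$ and all $t\le\tau$ in the interval of existence,

$$\|w(t)-y(t)\|\le\Gamma_0\big(\varepsilon+X(t)^2\big),\qquad X(t)\le\Gamma_0\big(\|w_0\|+\varepsilon+X(t)^2\big).$$

Set $\Gamma:=16\Gamma_0^3e^\tau$. If $\|w_0\|,\varepsilon\le1/\Gamma$, continuity of $X$ gives existence on $[0,\tau]$ and $X(\tau)\le2\Gamma_0(\|w_0\|+\varepsilon)$. Finally,

$$\|w(\tau)\|\le\tfrac12e^{-\tau}\|w_0\|+\Gamma_0\varepsilon+8\Gamma_0^3(\|w_0\|^2+\varepsilon^2)\le e^{-\tau}\|w_0\|+\Gamma\varepsilon.\qquad∎$$
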